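\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}

\let\leq\leqslant
\let\geq\geqslant
\let\eps\varepsilon

\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\opt}{opt}

\title[Lower bounds for flow formulations of cyclic sequences]
{Lower bounds for flow formulations of bounded length cyclic sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Cyclic scheduling; Bounded up/down times; Extension complexity; Integrality gaps}
\subjclass[2010]{90C11, 90C27, 90C35, 90C57}

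\begin{document}

\begin{abstract}
  We study the size of linear programs for cyclic on/off schedules in which the intervals have
  bounded lengths, and the cost of an interval may depend on its start and its length. Kalinowski,
  Lid\'en and Waterer obtain a tight formulation by taking many copies of a flow network. For bounds
  that are constant over time we prove that this formulation, with unused arcs deleted, has optimal
  size up to an absolute constant factor. We assume that the on- or the off-intervals have at least
  three admissible lengths, that the horizon is at least $32$ times the shortest on/off cycle, and
  that a slack parameter of the instance is at least $48$. Under the same assumptions, accepting an
  integrality gap of $\rho$ saves at most a factor $O(\rho^6)$. In particular, the cubic worst-case
  size cannot be improved in the space of the flow variables. The assumption of three lengths is
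  needed: raising one upper bound by one period can increase the extension complexity from $O(n)$ to
  $\Theta(n^{3/2})$.
\end{abstract}

\maketitle

\section{Introduction}
Lower and upper bounds on the time that a machine stays on or off are standard constraints in
production planning and unit commitment. On a linear time horizon the feasible schedules are the
paths in an acyclic network with one arc for every admissible interval. This gives a tight
formulation, which also accommodates costs that depend on the length of an interval, such as
start-up costs that grow with the time spent off; see Queyranne and Wolsey~\cite{QW}. Kalinowski,
Lid\'en and Waterer~\cite{KLW} showed that on a cyclic horizon of $n$ periods the corresponding flow
polytope $Q$ has fractional vertices. They restore integrality by making one copy of the network for
every node from which an arc can pass the end of the horizon. The result has $O(n^3)$ variables, and
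their first open problem is to determine the integer hull $Q_I$ of $Q$.

We ask whether the copies are necessary. Let the on-intervals have lengths in $[\alpha,\beta]$ and
the off-intervals lengths in $[\gamma,\delta]$, independently of time. Suppose that one of these
ranges contains at least three integers, that $n\geq32(\alpha+\gamma)$, and that the slack $\sigma$
defined in~\eqref{eq:slack} below is at least $48$. For every such instance we determine the
extension complexity of $Q_I$ up to an absolute constant factor, and it has the order of the number
of useful arcs in the network of~\cite{KLW}. Moreover, a linear relaxation which is smaller than
this network by a factor $F$ has integrality gap $\Omega(F^{1/6})$ for some costs in $\{0,1\}$. No
assumption is made on the auxiliary variables or the coefficients of the relaxation. The result
concerns costs on the flow variables. We do not claim a lower bound for the projection of $Q_I$ onto
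the state and start-up variables, and we have not tried to optimize the constants.

We are not aware of an earlier lower bound for the extension complexity of $Q_I$ beyond its
dimension. Among the polytopes with compact formulations for which such bounds are known are the
stable set polytopes of certain bipartite graphs~\cite{AFFHM} and the spanning tree
polytope~\cite{PP}. Conforti, Di Summa and Faenza~\cite{CDF} showed that Balas' formulation for a
union of two polytopes is essentially optimal in the worst case with respect to the number of
additional variables. Our proof builds on several known ideas. We use Yannakakis' factorization
argument~\cite{Yan} in its approximate form~\cite{BFPS}, and Fiorini's hyperplane separation bound,
with weights that compare one crossing with three as in the work of Rothvoss~\cite{Rot}. The hard
inequalities are cycle inequalities~\cite{BM} applied to two-colourings of the states, as
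in~\cite{SJ}. Planting a small hard pattern at random is in the spirit of~\cite{CLRS}, and
sunflowers play a similar role in monotone circuit lower bounds for cliques and
triangles~\cite{Raz,AB} and in lifting theorems~\cite{LMMPZ}. What we add is a counting bound that
loses only a constant factor for a fixed gap, and a system of paths in the scheduling network for
which this bound matches the size of the formulation.

Section~\ref{sec:problem} contains the definitions and the main result. In Section~\ref{sec:upper}
we count the arcs of the extended network, and in Section~\ref{sec:lower} we prove the lower bound.
Section~\ref{sec:narrow} shows that the situation is different when there are only two admissible
lengths, and Section~\ref{sec:open} lists two open problems.

\section{Problem description}\label{sec:problem}
We write $[i,j]$ for the set of integers from $i$ to $j$. An instance consists of integers
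$n,\alpha,\beta,\gamma,\delta$ with $1\leq\alpha\leq\beta\leq n-1$ and
$1\leq\gamma\leq\delta\leq n-1$. Its network $(V,A)$ has the node set $V=\{0,1\}\times[0,n-1]$,
where the second coordinate is taken modulo $n$. For every $t\in[0,n-1]$ there are
\begin{itemize}
\item \emph{on-arcs} of length $p$ from $(0,t)$ to $(1,t+p)$ for $p\in[\alpha,\beta]$, and
\item \emph{off-arcs} of length $p$ from $(1,t)$ to $(0,t+p)$ for $p\in[\gamma,\delta]$.
\end{itemize}
Such an arc \emph{wraps} if $t+p\geq n$. A \emph{schedule} is a directed cycle of total length $n$,
or equivalently, a directed cycle with exactly one wrapping arc. The polytope $Q\subseteq\reals^A$
consists of the nonnegative circulations with total flow $1$ on the wrapping arcs, and its integer
hull $Q_I$ is the convex hull of the incidence vectors of the schedules. In~\cite{KLW} the state and
start-up variables are included as further coordinates of $Q$. We omit them because they are linear
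functions of the flow.

We set
\[a=\alpha+\gamma,\qquad b=\beta+\delta,\qquad s=b-a.\]
A schedule with $k$ on-arcs exists if and only if $ka\leq n\leq kb$~\cite[Proposition~1]{KLW}. The
\emph{slack} $\sigma$ measures how much room these inequalities leave:
\begin{equation}\label{eq:slack}
  \sigma_k=\min\{n-ka,\,kb-n\},\qquad \sigma=\min\Bigl\{b,\ \max_{k\geq1}\sigma_k\Bigr\}.
\end{equation}
For $k=\lceil n/b\rceil+1$ we have $kb-n\geq b$ and $n-ka\geq n-(n/b+2)a$, hence
\begin{equation}\label{eq:slack_bound}
  \sigma\geq\min\{b,\ ns/b-2a\}.
\end{equation}

The \emph{extended network} of~\cite[Section~3]{KLW} has an origin $O$ and a destination $D$. For
each of the $b$ nodes $v$ that are tails of wrapping arcs it contains a copy of $(V,A)$ without the
wrapping arcs. For every wrapping arc $(v,w)$ there is an arc from $O$ to the node $w$ of this copy,
and there is an arc from the node $v$ of this copy to $D$. As suggested in~\cite{KLW}, we delete the
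arcs that lie on no $O$-$D$-path, and we denote the number of remaining arcs by $M$.

A \emph{relaxation of size $N$} is a polyhedron $R\subseteq\reals^A\times\reals^d$, described by $N$
inequalities and any number of equations, whose projection onto $\reals^A$ contains $Q_I$. The
\emph{extension complexity} $\xc(Q_I)$ is the smallest size for which the projection can be equal to
$Q_I$. Let $\opt(c)$ be the minimum cost of a schedule for the arc costs $c$. We say that $R$ has
\emph{gap at most $\rho$} if $c^\top x\geq\opt(c)/\rho$ is valid for $R$ for every $c\in\{0,1\}^A$,
and we let $N_\rho$ be the smallest size of such a relaxation. Our main result is the following.

\begin{proposition}\label{prop:main}
  There are absolute constants $c_1,c_2>0$ such that for every instance with
  \begin{equation}\label{eq:assumptions}
    \max\{\beta-\alpha,\,\delta-\gamma\}\geq2,\qquad n\geq32a,\qquad\sigma\geq48,
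  \end{equation}
  and for every $\rho\geq1$,
  \[c_1\rho^{-6}\,n\sigma\min\{s,\sigma\}\ \leq\ N_\rho\ \leq\ \xc(Q_I)\ \leq\ M\ \leq\
    c_2\,n\sigma\min\{s,\sigma\}.\]
\end{proposition}

\begin{corollary}\label{cor:main}
  The following estimates hold for $\xc(Q_I)$, and for $N_\rho$ when $\rho$ is fixed.
  \begin{enumerate}[(i)]
  \item If $\max\{\beta-\alpha,\delta-\gamma\}\geq2$, $b\geq48$ and $n\geq\max\{32a,\,3b^2/s\}$, then
    the order is $\Theta(nsb)$, which is the number of arcs of $(V,A)$ times the number of copies.
  \item If $\alpha=\gamma=1$, $\beta=\delta=n-1$ and $n\geq64$, then the order is $\Theta(n^3)$.
  \end{enumerate}
\end{corollary}
\begin{proof}
  In case (i), \eqref{eq:slack_bound} gives $\sigma=b\geq s$. In case (ii), $s=2n-4$ and
  $n-4=\sigma_2\leq\sigma<2n$.
\end{proof}

\section{The size of the extended network}\label{sec:upper}
The extended network is acyclic, and its $O$-$D$-paths correspond to the schedules. Adding up the
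flows on all copies of each arc therefore maps the polytope of unit $O$-$D$-flows onto $Q_I$. The
only inequalities in the description of this polytope are the $M$ nonnegativity constraints, so
$N_\rho\leq\xc(Q_I)\leq M$. The next proposition gives the last inequality in
Proposition~\ref{prop:main}. It also shows that for $n\geq32a$ the condition $\sigma\geq48$ excludes
only instances with $M=O(n)$.

\begin{proposition}\label{prop:upper}
  If $n\geq32a$ and $\sigma\geq0$, then $M=O\bigl(n(\sigma+1)(\min\{s,\sigma\}+1)\bigr)$.
\end{proposition}
\begin{proof}
  Each of the $b$ copies contributes at most $n(s+2)+1$ arcs. This is sufficient if $\sigma\geq b/8$,
  because then $s\leq b\leq8\sigma$.

  Now let $\sigma<b/8$, so that $\sigma=\max_k\sigma_k$. Then $b<2a$, since otherwise
  $ns/b-2a\geq n/2-2a\geq n/4>b/8$, contradicting~\eqref{eq:slack_bound}. If $\sigma_{k-1}\geq0$ and
  $\sigma_{k+1}\geq0$ then $\sigma_k\geq a>b/2$. Consequently, at most two values $k$ occur as the
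  number of on-arcs of a schedule, and they satisfy $kb\leq2ka\leq2n$.

  Fix such a $k$ and the copy belonging to a node $v$, and consider the schedules with $k$ on-arcs
  that are represented in this copy, traversed from $v$. If $\sigma_k=n-ka$, then the lengths of the
  $2k$ arcs exceed their lower bounds by at most $\sigma$ in total. Otherwise they fall short of
  their upper bounds by at most $\sigma$ in total. In both cases there are at most $\sigma+1$
  possibilities for the tail of the $i$-th arc, and at most $\min\{s,\sigma\}+1$ for its length. The
  claim follows by summing over $i\in[1,2k]$, over $k$, and over the $b$ copies, and adding the $b$
  arcs into $D$.
\end{proof}

\section{A lower bound in the $x$-space}\label{sec:lower}
Fix a collection of pairwise node-disjoint directed paths in $(V,A)$, which we call \emph{rails}. A
\emph{triangle} is a schedule that consists of subpaths of three different rails, one from each,
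joined by three \emph{connecting arcs}. A family $\cH$ of triangles is \emph{simple} if no two of its
members use the same set of three rails. We first show that a relaxation with bounded gap has size
$\Omega(\lvert\cH\rvert)$ for every simple family $\cH$, and then we construct a large simple family.

\subsection{Valid inequalities}\label{subsec:inequalities}
For $e\in A$, let $\pi_e=-1$ if $e$ wraps, and $\pi_e=1$ otherwise. We give the first node of every
rail an independent uniformly random sign, and denote the vector of these signs by $\chi$. We extend
it to $\varphi\colon V\to\{-1,1\}$ by requiring $\varphi(w)=\pi_e\varphi(v)$ for every arc $e=(v,w)$
of a rail, and by setting $\varphi=1$ on the nodes that are not on a rail. This defines random costs
\[c^\chi_e=\frac{1-\pi_e\varphi(v)\varphi(w)}{2}\in\{0,1\}\qquad\text{for }e=(v,w)\in A.\]

\begin{lemma}\label{lem:costs}
  For every $\chi$, the inequality $(c^\chi)^\top x\geq1$ is valid for $Q_I$. The cost of a triangle
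  $C$ is $1+2\xi_C$, where $\xi_C\in\{0,1\}$ depends only on the signs of the three rails of $C$. We
  have $\EE\,\xi_C=1/4$, and the conditional expectation of $\xi_C$ given at most two of these three
  signs is at most $1/2$.
\end{lemma}
\begin{proof}
  A schedule has exactly one wrapping arc, so the product of the numbers $\pi_e\varphi(v)\varphi(w)$
  over its arcs is $-1$, and its cost is odd. The arcs of the rails have cost $0$. If
  $\chi_1,\chi_2,\chi_3$ are the signs of the rails of $C$, then on the connecting arcs the numbers
  $\pi_e\varphi(v)\varphi(w)$ have the form $\kappa_1\chi_1\chi_2$, $\kappa_2\chi_2\chi_3$ and
  $\kappa_3\chi_3\chi_1$, with constant signs satisfying $\kappa_1\kappa_2\kappa_3=-1$. All three are
  equal to $-1$ for exactly two of the eight vectors $(\chi_1,\chi_2,\chi_3)$, and these two vectors
  are negatives of each other. This implies the remaining claims.
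\end{proof}

\subsection{A counting bound}\label{subsec:counting}
A \emph{sunflower} is a family of distinct sets any two of which have the same intersection, called
the \emph{core}. We regard a single set as a sunflower with empty core. We use two classical facts.
\begin{itemize}
\item A family of $3$-element sets that contains no sunflower with more than $t$ members has at most
  $6t^3$ members (Erd\H{o}s and Rado~\cite{ER}).
\item A random variable $\xi$ with $0\leq\xi\leq1$ satisfies
  $\EE\exp(\lambda(\xi-\EE\,\xi))\leq\exp(\lambda^2/8)$ for every $\lambda>0$ (Hoeffding~\cite{Hoe}).
\end{itemize}
We identify each member of a simple family with its set of three rails, and write
$y_+=\max\{y,0\}$.

\begin{lemma}\label{lem:sunflowers}
  Let $\eta>0$ and $W_C=\xi_C-1/2-\eta$. Every simple family $X$ of triangles satisfies
  \[\EE\Bigl(\sum_{C\in X}W_C\Bigr)_+\leq\frac{2}{\eta^5}.\]
\end{lemma}
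\begin{proof}
  First let $Y$ be a sunflower with $t$ members. Its core has at most two rails. Given the signs of
  these rails, the variables $\xi_C$ for $C\in Y$ are independent, and by Lemma~\ref{lem:costs} each
  has expectation at most $1/2$. With $\lambda=4\eta$ and $y_+\leq\exp(\lambda y)/\lambda$ we obtain
  \begin{equation}\label{eq:one_sunflower}
    \EE\Bigl(\sum_{C\in Y}W_C\Bigr)_+\leq\frac1\lambda\exp\Bigl(\frac{\lambda^2t}{8}-\lambda\eta t\Bigr)
    =\frac{\exp(-2\eta^2t)}{4\eta}.
  \end{equation}
  Now partition $X$ by repeatedly removing a largest sunflower. For every real $t>0$, the parts of
  size at most $t$ contain at most $6t^3$ triangles altogether, because when the first of them is
  removed there is no larger sunflower left. By grouping these parts according to the range
  $(t/2^{i+1},t/2^i]$ that contains their size, we find that their number is at most
  \[\sum_{i\geq0}\frac{6(t/2^i)^3}{t/2^{i+1}}=16t^2.\]
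  Hence the $j$-th smallest part has size at least $\sqrt j/4$. Since $y\mapsto y_+$ is
  subadditive,~\eqref{eq:one_sunflower} implies
  \[\EE\Bigl(\sum_{C\in X}W_C\Bigr)_+\leq\frac1{4\eta}\sum_{j\geq1}\exp\bigl(-\eta^2\sqrt j/2\bigr)
    \leq\frac1{4\eta}\int_0^\infty\exp\bigl(-\eta^2\sqrt y/2\bigr)\,dy=\frac2{\eta^5}.\qedhere\]
\end{proof}

\begin{proposition}\label{prop:counting}
  If $\cH$ is a simple family of triangles and $\rho\geq1$, then
  \[N_\rho+1\geq\frac{\lvert\cH\rvert}{4(12\rho)^6}.\]
\end{proposition}
\begin{proof}
  We may assume $\cH\neq\emptyset$. Let $R$ be a relaxation of size $N$ with gap at most $\rho$, and
  set $\eps=1/\rho$ and $\eta=\eps/12$. By Lemma~\ref{lem:costs}, the function $(c^\chi)^\top x-\eps$
  is nonnegative on $R$. By Farkas' lemma it agrees on $R$ with a nonnegative combination of the
  constant $1$ and the slacks of the $N$ inequalities. For each $C\in\cH$ we fix a point of $R$ that
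  projects onto the incidence vector of $C$. Evaluating at these points gives nonnegative functions
  $f_i$ and $g_i$ with
  \begin{equation}\label{eq:factorization}
    1+2\xi_C-\eps=\sum_{i=0}^Nf_i(\chi)g_i(C)\qquad\text{for all }\chi\text{ and all }C\in\cH.
  \end{equation}
  We discard the terms in which $g_i$ vanishes identically, and scale the others so that
  $\max_Cg_i(C)=1$. Then~\eqref{eq:factorization} implies $f_i(\chi)\leq3$.

  We multiply~\eqref{eq:factorization} by $W_C$, sum over $C\in\cH$, and take expectations. On the
  left-hand side every triangle contributes
  \[\frac14\Bigl(\frac12-\eta\Bigr)(3-\eps)-\frac34\Bigl(\frac12+\eta\Bigr)(1-\eps)
    =\frac{\eps-\eta(6-4\eps)}4\geq\frac\eps8.\]
  On the right-hand side, with $X_{i,\theta}=\{C\in\cH\,:\,g_i(C)>\theta\}$, the $i$-th term
  contributes
  \[\EE\Bigl(f_i(\chi)\sum_{C\in\cH}g_i(C)W_C\Bigr)
    =\int_0^1\EE\Bigl(f_i(\chi)\sum_{C\in X_{i,\theta}}W_C\Bigr)\,d\theta\leq\frac{6}{\eta^5},\]
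  by Lemma~\ref{lem:sunflowers}. Thus $N+1\geq\lvert\cH\rvert\eps\eta^5/48=\lvert\cH\rvert\eta^6/4$.
\end{proof}

\subsection{A system of rails}\label{subsec:rails}
We use long rails that run about twice around the horizon, like the cycle that supports the
fractional vertex in~\cite[Example~1]{KLW}. A schedule is obtained by following one round of a long
rail and closing it with a shortcut along two short rails. The point of the construction is that the
three rails can be chosen independently, and that there is room for the shortcut in many places.

\begin{lemma}\label{lem:rails}
  Let $k$, $h$ and $m$ be positive integers, let $q=hm$, and suppose that
  \begin{equation}\label{eq:parameters}
    2h\leq\beta-\alpha,\qquad 6q\leq\sigma_k,\qquad 19q\leq a,\qquad 16m\leq k.
  \end{equation}
  Then there is a collection of rails with a simple family of at least $kaqh/1216$ triangles.
\end{lemma}
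\begin{proof}
  Put $B=\lfloor a/(19q)\rfloor$ and $L=\lfloor k/(16m)\rfloor$. We will construct $BLq^3$ triangles.
  This is sufficient because $B\geq a/(38q)$ and $L\geq k/(32m)$.

  \smallskip\noindent\emph{Reference lengths.} Let $\omega=1$ if $\sigma_k=n-ka$, and $\omega=-1$
  otherwise. We call an index $j\in[0,k-1]$ \emph{active} if $j<\lfloor k/2\rfloor$. For active $j$
  we set $(\ell_j,\ell'_j)=(\alpha,\gamma)$ if $\omega=1$, and $(\ell_j,\ell'_j)=(\beta,\delta)$ if
  $\omega=-1$. For the other $j$ we choose $\ell_j\in[\alpha,\beta]$ and $\ell'_j\in[\gamma,\delta]$
  such that
  \begin{equation}\label{eq:total}
    \sum_{j=0}^{k-1}(\ell_j+\ell'_j)=n-6\omega q.
  \end{equation}
  This requires a total deviation of $\sigma_k-6q$ from the lower bounds if $\omega=1$, and from the
  upper bounds if $\omega=-1$. It is possible because $2\sigma_k\leq(n-ka)+(kb-n)=ks$, and therefore
  $0\leq\sigma_k-6q\leq\lceil k/2\rceil s$. Let $u_0=0$ and $u_{j+1}=u_j+\ell'_j+\ell_j$.

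  \smallskip\noindent\emph{A grid.} For a \emph{column} $j\in[0,k-1]$ and an integer \emph{height}
  $p$, the \emph{point} $\langle j,p\rangle$ is the off-arc from $(1,u_j+\omega p)$ to
  $(0,u_j+\ell'_j+\omega p)$. In accordance with~\eqref{eq:total} we put
  $\langle k,p+6q\rangle=\langle0,p\rangle$. A \emph{step of rise $r$} is an on-arc of length
  $\ell_j+\omega r$ from the head of $\langle j,p\rangle$ to the tail of $\langle j+1,p+r\rangle$. It
  belongs to $A$ if $r=0$, and also if $j$ is active and $r\in[0,2h]$.

  We only use heights from a range of $13qB\leq a-6q$ consecutive integers. Any two of the numbers
  $u_0,\dots,u_{k-1}$ have cyclic distance at least $a-6q$ modulo $n$, and the same is true for the
  numbers $u_j+\ell'_j$. Hence different points in the columns $0,\dots,k-1$ have no node in common,
  and sequences of steps through disjoint sets of points give node-disjoint paths.

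  \smallskip\noindent\emph{The rails.} For $i\in[1,q]$, the long rail $R_i$ runs through the columns
  $0,\dots,k-1$ at height $6q+2i$, takes a step of rise $0$ to
  $\langle k,6q+2i\rangle=\langle0,2i\rangle$, and runs through the columns $0,\dots,k-1$ again at
  height $2i$. For each $j_0\in\{0,8m,\dots,8m(L-1)\}$ we add a \emph{block} with the following short
  rails, for $i\in[1,q]$ (see Figure~\ref{fig:block}):
  \begin{itemize}
  \item $R'_i$ starts at $\langle j_0,1-2i\rangle$ and takes $4m$ steps of rise $2h$;
  \item $R''_i$ starts at $\langle j_0,4q+2i\rangle$ and takes $4m$ steps of rise $0$, one step of
    rise $1$, and $2m$ steps of rise $2h$.
  \end{itemize}
  The block occupies the columns $j_0,\dots,j_0+6m+1$. As $6m+1<8m$ and $8mL\leq\lfloor k/2\rfloor$,
  the blocks are disjoint and all their columns are active. In the columns up to $j_0+4m$ the rails
  $R'_i$ have distinct odd heights, and the rails $R''_i$ have distinct even heights in
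  $[4q+2,6q]$. In the later columns of the block the rails $R'_i$ have ended, and the rails $R''_i$
  have distinct odd heights. The long rails have even heights in $[2,2q]\cup[6q+2,8q]$. So the rails
  are pairwise disjoint. All heights lie in $[1-2q,10q+1]$, a range of at most $13q$ integers, and we
  take $B$ disjoint copies of the whole system by adding $0,13q,\dots,13q(B-1)$ to the heights.

  \smallskip\noindent\emph{The triangles.} Suppose that between the columns $j$ and $j+1$, with $j$
  active, one rail rises from an odd height $p$ to $p+2h$, while another stays at an even height
  $p'$ with $p<p'<p+2h$. Then we can change from either rail to the other by a single step, because
  the rises $p'-p$ and $p+2h-p'$ are in $[0,2h]$. We say that the rails \emph{cross} in this step.

  Fix a copy, a block and $i,i',i''\in[1,q]$. The rail $R'_{i'}$ rises from a negative height to a
  height above $6q$. So it crosses $R_i$ at height $2i$ and $R''_{i''}$ at height $4q+2i''$, and the
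  second crossing is in a later step because these heights differ by more than $2h$. In its last
  $2m$ steps, which come later still, $R''_{i''}$ rises from an odd height at most $6q+1$ to a height
  above $8q$, so it crosses $R_i$ at height $6q+2i$. We start at $\langle0,2i\rangle$, change at these
  three crossings from $R_i$ to $R'_{i'}$, then to $R''_{i''}$, then back to $R_i$, and continue to
  $\langle k,6q+2i\rangle=\langle0,2i\rangle$. The total rise is $6q$, so by~\eqref{eq:total} this
  closed walk has length $n$ and is a schedule. Its last and its first part together form one subpath
  of $R_i$, so it is a triangle. Different choices of the copy, the block and $(i,i',i'')$ give
  different sets of rails.
\end{proof}

\begin{figure}[htb]
  \centering
  \begin{tikzpicture}[xscale=.42,yscale=.15]
    \foreach \i in {1,2,3}{
      \draw[gray] (-2,{2*\i}) -- (22,{2*\i});
      \draw[gray] (-2,{18+2*\i}) -- (22,{18+2*\i});
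      \draw[gray] (0,{1-2*\i}) -- (12,{25-2*\i});
      \draw[gray] (0,{12+2*\i}) -- (12,{12+2*\i}) -- (13,{13+2*\i}) -- (19,{25+2*\i});
    }
    \draw[ultra thick] (-2,4) -- (3,4) -- (4,5) -- (8,13) -- (9,14) -- (12,14) -- (13,15)
      -- (16,21) -- (17,22) -- (22,22);
    \node[right] at (22,4) {\small $R_i$, second round};
    \node[right] at (22,22) {\small $R_i$, first round};
    \node[left] at (0,-3) {\small $R'_i$};
    \node[left] at (0,16) {\small $R''_i$};
  \end{tikzpicture}
  \caption{One block for $h=1$ and $m=q=3$, with columns drawn from left to right. The bold line is
    part of the triangle with $(i,i',i'')=(2,2,1)$. Rails that cross have no point in common.}
  \label{fig:block}
\end{figure}

\subsection{Choosing the parameters}\label{subsec:parameters}
\begin{proof}[Proof of Proposition~\ref{prop:main}]
  By Section~\ref{sec:upper}, only the first inequality remains. Note that $N_\rho\geq1$. Indeed, if
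  a relaxation with finite gap were an affine space, then every coordinate $x_e$ would be bounded
  below on it, hence constant, whereas shifting a schedule by one period gives a different schedule.
  By decreasing $c_1$ we may therefore assume $n\geq768$, and by Proposition~\ref{prop:counting} it is
  enough to find a simple family of $\Omega(n\sigma\min\{s,\sigma\})$ triangles.

  \smallskip\noindent\emph{Case 1: $b\leq2a$.} By exchanging the roles of on and off we may assume
  $\beta-\alpha\geq\delta-\gamma$. Then $h_0=\lfloor(\beta-\alpha)/2\rfloor$ satisfies
  $h_0\geq(\beta-\alpha)/3\geq s/6$. Choose $k$ with $\sigma_k\geq\sigma$. Then $\sigma\leq ks/2$ and
  $ka\geq kb/2\geq n/2$, and in particular $k\geq16$. Let
  \[h=\min\bigl\{h_0,\lfloor\sigma/48\rfloor\bigr\},\qquad m=\lfloor\sigma/(48h)\rfloor,\qquad q=hm.\]
  These are positive integers with $h\geq\min\{s,\sigma\}/96$ and $\sigma/96\leq q\leq\sigma/48$. The
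  first three conditions in~\eqref{eq:parameters} follow from $h\leq h_0$, $\sigma\leq\sigma_k$ and
  $\sigma\leq b\leq2a$, respectively. If $h=h_0$ then $m\leq\sigma/(8s)\leq k/16$, and otherwise
  $m=1\leq k/16$. So Lemma~\ref{lem:rails} applies, and $kaqh=\Omega(n\sigma\min\{s,\sigma\})$.

  \smallskip\noindent\emph{Case 2: $b>2a$.} Let $a'=\min\{\lfloor b/2\rfloor,\lfloor n/32\rfloor\}$
  and $b'=2a'$. Then $a\leq a'\leq b'\leq b$. From $48\leq\sigma\leq b<2n$ and $n\geq768$ we get
  $a'\geq24$ and $a'\geq b/128$. Choose $\alpha\leq\alpha'\leq\beta'\leq\beta$ and
  $\gamma\leq\gamma'\leq\delta'\leq\delta$ with $\alpha'+\gamma'=a'$ and $\beta'+\delta'=b'$. The
  instance with these bounds has $s'=a'$ and $n\geq32a'$, and by~\eqref{eq:slack_bound} its slack is
  $\sigma'=b'\geq48$. Thus it satisfies~\eqref{eq:assumptions}, and Case~1 yields a simple family of
  $\Omega(nb'a')=\Omega(nb^2)$ triangles in its network. This network is a subgraph of $(V,A)$, and
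  $b^2\geq\sigma\min\{s,\sigma\}$.
\end{proof}

\section{Two admissible lengths}\label{sec:narrow}
Three admissible lengths allow two rails to cross without meeting. With at most two lengths for each
type of interval this is impossible, and then it is enough to fix the number of start-ups. Fixing a
total in order to restore integrality is a device that goes back to Bartholdi, Orlin and
Ratliff~\cite{BOR}. Let $Q_k$ be the set of points in $Q$ with total flow $k$ on the on-arcs.

\begin{proposition}\label{prop:narrow}
  If $\beta-\alpha\leq1$ and $\delta-\gamma\leq1$, then for every positive integer $k$ the polytope
  $Q_k$ is the convex hull of the schedules with $k$ on-arcs.
\end{proposition}
\begin{proof}
  Let $x$ be a vertex of $Q_k$, and let $m$ be a positive integer such that $mx$ is integral. We
  unroll the network to the node set $\{0,1\}\times\ints$, and take $mx_e$ parallel copies of every
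  lift of an arc $e$. List the on-arcs as $(e_i)_{i\in\ints}$ and the off-arcs as
  $(f_i)_{i\in\ints}$, ordered by the time of the tail, and then by the time of the head. The lengths
  in each list differ by at most one, so the times of the heads are nondecreasing as well. By flow
  conservation we can choose the indices so that $f_i$ starts where $e_i$ ends, and then there is an
  integer $r\geq1$ such that $e_{i+r}$ starts where $f_i$ ends, for all $i$.

  The arcs therefore form $r$ doubly infinite paths, one for each residue class of $i$ modulo $r$.
  Each path has exactly one arc from a negative to a nonnegative time, and there are $m$ such arcs,
  so $r=m$. Both lists have $mk$ arcs starting in any $n$ consecutive periods, hence $e_{i+mk}$ and
  $f_{i+mk}$ are the translates of $e_i$ and $f_i$ by $n$. Thus each path is the lift of a schedule
  with $k$ on-arcs, and $x$ is the average of these $m$ schedules.
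\end{proof}

\begin{example}
  Let $m\geq48$, $n=2m^2+m$, $\alpha=\gamma=m$, $\beta=m+1$ and $\delta\in\{m+1,m+2\}$. For both
  values of $\delta$, every schedule has exactly $m$ on-arcs, $\sigma=m$ and $n\geq32a$. If
  $\delta=m+1$, then $Q_I=Q_m$ is described by $4n$ inequalities, so the first assumption
  in~\eqref{eq:assumptions} cannot be dropped. If $\delta=m+2$, then there are only $5n$ flow
  variables, but Proposition~\ref{prop:main} gives $\xc(Q_I)=\Theta(n^{3/2})$, and every relaxation
  of size $O(n)$ has gap $\Omega(n^{1/12})$.
\end{example}

\section{Open problems}\label{sec:open}
The exponent of $\rho$ in Proposition~\ref{prop:main} comes from the partition into sunflowers, and
we have no reason to believe that it is optimal.
\begin{problem}
  Determine how $N_\rho$ depends on $\rho$. In particular, for the instances in
  Corollary~\ref{cor:main}(ii), is there a relaxation of size $o(n^3)$ with gap $O(\log n)$?
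\end{problem}
For constant bounds the polytope $Q_I$ is invariant under rotations of the time horizon, while the
extended network depends on the place where the horizon is cut.
\begin{problem}
  Under the assumptions~\eqref{eq:assumptions}, does $Q_I$ have a rotation-invariant extended
  formulation of size $O(M)$?
\end{problem}

\end{document}
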